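\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Why Does Thompson Sampling Reach the Nash Equilibrium?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Chen and Gao proved that two players who independently run Thompson sampling in a repeated game converge to its pure Nash equilibrium, under a condition on the payoffs. Their proof builds a local contraction for an asynchronous stochastic approximation scheme. We prove the same theorem in about a page, from textbook probability alone. One averaging lemma is applied twice: first to show that the players' strategies converge, and then to find the limits of their beliefs. The argument also covers a larger class of games, and Bernoulli payoffs.
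\end{abstract}

\section{Introduction}
Competing firms increasingly leave their pricing to learning algorithms. These algorithms can settle on prices above the competitive level without being instructed to, which is known as \emph{algorithmic collusion}. For Thompson sampling, \citet{XCG} gave a condition on the payoff matrices that rules this out: the players' posterior beliefs converge almost surely, and their strategies converge to the Nash equilibrium.

Their analysis treats the beliefs of both players as one stochastic approximation (SA) scheme. That scheme is hard to handle, since its coordinates move at very different speeds and its drift is not globally Lipschitz. This suggests a question:
\begin{quote}
\centering\emph{Can convergence be proved without analyzing the joint dynamics of the beliefs?}
\end{quote}
We show that it can.

\subsection{A Motivating Example}\label{sec:example}
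One of the games simulated by \citet{XCG} has expected payoffs
\[
A=\begin{pmatrix}0.5&0.4\\0.2&0.3\end{pmatrix},\qquad
B=\begin{pmatrix}0.7&0.3\\0.6&0.5\end{pmatrix}.
\]
Whatever the opponent does, the first row pays Player 1 between $0.4$ and $0.5$, and the second between $0.2$ and $0.3$. A posterior mean is essentially an average of past payoffs. Player 1 therefore ends up ranking the first row higher, and plays it with probability tending to one. Player 2 settles on the first column for the same reason. Each now faces an opponent whose strategy converges, so the averages converge as well. Our proof makes this reasoning rigorous.

\subsection{Our Contributions}
\paragraph{A Short Proof of the Full Theorem.}
\citet{XCG} prove that the beliefs converge and deduce that the strategies do. We reverse the order. The first step of their proof already shows that the posterior means eventually separate, and they use this to bound a Jacobian. We observe that separation gives convergence of the strategies directly, after which convergence of the beliefs is a law of large numbers. No continuity of the drift is needed. Update speeds play no role either, because each action is averaged over its own plays. Table~\ref{tab} compares the two proofs.

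\paragraph{Weaker Hypotheses.}
The same lines apply to some games in which a player has no dominant action. They also apply to Bernoulli payoffs, for which \citet{XCG} report convergence in simulations. Both extensions are in Section~\ref{sec:ext}.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{p{2.7cm}p{6.9cm}p{5.2cm}}
\toprule
Task & \citet{XCG} & This paper\\
\midrule
Averaging & Unrolled SA recursion, with a noise lemma of \citet{T} & One $L^2$-bounded martingale and Kronecker's lemma\\[2pt]
Exploration & Slepian's inequality, a Gaussian tail bound, conditional Borel--Cantelli & Independent events of fixed positive probability\\[2pt]
Finding the limit & Derivatives of multivariate normal distribution functions, a local contraction, and the SA convergence argument of \citet{T} & A comparison of two normal samples, then averaging again\\
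\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review}
The model, Theorem~\ref{thm} and the statement of Lemma~\ref{lem:explore} are due to \citet{XCG}, whose proof of the theorem is the only earlier one we know. Our proof of Lemma~\ref{lem:explore} keeps their idea that an abandoned action retains a positive posterior variance, but needs none of their estimates. Studying a learning rule by showing that it explores forever and becomes greedy in the limit is a familiar approach; see \citet{SJLS} and, for single-agent Thompson sampling, \citet{MKLL}. The proof of Lemma~\ref{lem:avg} is the classical martingale proof of the strong law.

The payoff property that we use is that the worst outcome of one action beats the best outcome of another. \citet{FS} call the second action \emph{overwhelmed}, and study iterated deletion of such actions by players who see only their own payoffs. Section~\ref{sec:ext} borrows that procedure. The same comparison underlies the obvious dominance of \citet{Li}.

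Collusive outcomes have been found for Q-learning \citep{CCDP} and UCB \citep{HMP}. In the Prisoner's Dilemma, \citet{DPS} exclude them for bandit learners whose choice probabilities converge and stay bounded away from zero. \citet{BDO} and \citet{NZ} prove competitive outcomes for mean-based and domination-avoiding learners, respectively. These results place hypotheses on the learning rule. Here the rule is fixed and the hypothesis is on the payoffs.

\section{Two-Player Game with Thompson Sampling}
\subsection{Problem Formulation}
The players have action sets $\I=\{1,\dots,I\}$ and $\J=\{1,\dots,J\}$, and expected payoff matrices $A,B\in\mathbb R^{I\times J}$. Let $Z_{i,n}$, $Z'_{j,n}$, $\epsilon_n$, $\epsilon'_n$, for $i\in\I$, $j\in\J$ and $n\ge1$, be independent standard normal variables. In round $n$ the players choose $i_n$ and $j_n$, and privately observe
\[
a_n=A_{i_n,j_n}+\epsilon_n\qquad\text{and}\qquad b_n=B_{i_n,j_n}+\epsilon'_n .
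\]
Player 1 gives action $i$ the prior $\mathcal N(x_{i,0},1)$, where $x_{i,0}\in\mathbb R$ is arbitrary. If $N_{i,n}$ counts the plays of $i$ in the first $n$ rounds, the posterior mean and variance are
\[
x_{i,n}=\frac{x_{i,0}+\sum_{s\le n:\,i_s=i}a_s}{N_{i,n}+1},\qquad w_{i,n}=\frac1{N_{i,n}+1}.
\]
Thompson sampling takes $i_n$ to be the action with the largest posterior sample
\[
\theta_{i,n}=x_{i,n-1}+\sqrt{w_{i,n-1}}\,Z_{i,n}.
\]
Ties have probability zero. Player 2 does the same using $b_n$ and $Z'_{j,n}$, with posterior means $y_{j,n}$ and variances $v_{j,n}$.

\subsection{Game Dynamics}
The state after round $n$ is $S_n=\big((x_{i,n})_i,(y_{j,n})_j,(w_{i,n})_i,(v_{j,n})_j\big)$. Let $\F_n$ be generated by the normal variables of the first $n$ rounds, and put
\[
\varphi_{i,n}=\PR(i_n=i\mid\F_{n-1}),\qquad
\psi_{j,n}=\PR(j_n=j\mid\F_{n-1}),\qquad
\mu_{i,n}=\sum_{j\in\J}A_{i,j}\psi_{j,n}.
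\]
Thus $\mu_{i,n}$ is the expected payoff of action $i$ against the opponent's current strategy. It always lies between $\min_jA_{i,j}$ and $\max_jA_{i,j}$.

Define $\xi_n=a_n-\mu_{i_n,n}$ and $\G_n=\sigma(\F_n,i_{n+1})$. Since $\G_{n-1}\subseteq\F_n\subseteq\G_n$, the $\G_n$ form a filtration to which $(\xi_n)$ is adapted. Given $\F_{n-1}$, the variables $i_n$, $j_n$ and $\epsilon_n$ are independent, so revealing $i_n$ does not change the law of $(j_n,\epsilon_n)$. Hence
\begin{equation}\label{eq:noise}
\E[\xi_n\mid\G_{n-1}]=0,\qquad
\E[\xi_n^2\mid\G_{n-1}]\le K:=1+\max_{i,j}A_{i,j}^2 .
\end{equation}

\subsection{Assumptions and System Equilibrium}
The following are the hypotheses of \citet{XCG}.

\begin{assumption}\label{as:ne}
Each column of $A$ and each row of $B$ has distinct entries. There is exactly one pure Nash equilibrium, which we label $(1,1)$.
\end{assumption}

\begin{assumption}\label{as:pay}
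For all $i\ne\ell$ in $\I$ and all $j\ne k$ in $\J$,
\begin{align*}
\max_m|A_{i,1}-A_{i,m}|+\max_m|A_{\ell,1}-A_{\ell,m}|&<|A_{i,1}-A_{\ell,1}|,\\
\max_m|B_{1,j}-B_{m,j}|+\max_m|B_{1,k}-B_{m,k}|&<|B_{1,j}-B_{1,k}|.
\end{align*}
\end{assumption}

The equilibrium state is $S^*=\big((A_{i,1})_i,(B_{1,j})_j,\mathbf 0,\mathbf 0\big)$. In it, both players know exactly what each of their actions earns against the opponent's equilibrium action.

\section{Main Results}
\subsection{Preliminary Results}
We need two lemmas, which are proved in Appendices~\ref{app:avg} and~\ref{app:explore}. They hold for arbitrary $A$ and $B$. We state them for Player 1, and they apply to Player 2 by symmetry.

\begin{lemma}[Averaging]\label{lem:avg}
For each $i\in\I$, almost surely on the event $\{N_{i,n}\to\infty\}$,
\[
\liminf_n\mu_{i,n}\le\liminf_n x_{i,n}\le\limsup_n x_{i,n}\le\limsup_n\mu_{i,n}.
\]
\end{lemma}

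\begin{lemma}[Infinite Exploration]\label{lem:explore}
For each $i\in\I$, $N_{i,n}\to\infty$ almost surely.
\end{lemma}

\subsection{Convergence to the Equilibrium}
\begin{theorem}[Xiong, Chen and Gao]\label{thm}
Under Assumptions~\ref{as:ne} and~\ref{as:pay}, almost surely $S_n\to S^*$, $\varphi_{1,n}\to1$ and $\psi_{1,n}\to1$.
\end{theorem}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
We work on the almost sure event where both lemmas hold for all actions of both players. By Lemma~\ref{lem:explore}, all the variances $w_{i,n}$ and $v_{j,n}$ tend to zero, and Lemma~\ref{lem:avg} applies to every action.

\paragraph{Step 1: Separating the Payoffs.}
Let $i\ne1$. Since $(1,1)$ is an equilibrium, $A_{1,1}\ge A_{i,1}$. So for all $j,k\in\J$, Assumption~\ref{as:pay} gives
\[
A_{1,j}-A_{i,k}\ge|A_{1,1}-A_{i,1}|-|A_{1,1}-A_{1,j}|-|A_{i,1}-A_{i,k}|>0 .
\]
That is, $\min_jA_{1,j}>\max_jA_{i,j}$.

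\paragraph{Step 2: Convergence of the Strategies.}
For $i\ne1$, Lemma~\ref{lem:avg} and Step 1 give
\[
\liminf_n\,(x_{1,n}-x_{i,n})\ge\min_jA_{1,j}-\max_jA_{i,j}>0 .
\]
Since the variances tend to zero,
\[
\varphi_{i,n+1}\le\PR(\theta_{i,n+1}\ge\theta_{1,n+1}\mid\F_n)
=\Phi\!\left(-\frac{x_{1,n}-x_{i,n}}{\sqrt{w_{1,n}+w_{i,n}}}\right)\longrightarrow0,
\]
where $\Phi$ is the standard normal distribution function. Thus $\varphi_{1,n}\to1$. Exchanging the players in Steps 1 and 2 gives $\psi_{1,n}\to1$.

\paragraph{Step 3: Convergence of the Beliefs.}
Since $\psi_{1,n}\to1$, we have $\mu_{i,n}\to A_{i,1}$ for every $i\in\I$. Lemma~\ref{lem:avg} now gives $x_{i,n}\to A_{i,1}$. In the same way $y_{j,n}\to B_{1,j}$ for every $j\in\J$. Hence $S_n\to S^*$. \qed

\section{Extensions}\label{sec:ext}
\paragraph{More Games.}
Step 2 can be iterated. Begin with $\I'=\I$ and $\J'=\J$. Allow a row $i$ to be deleted from $\I'$ if some $k\in\I'$ satisfies
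\[
\min_{j\in\J'}A_{k,j}>\max_{j\in\J'}A_{i,j},
\]
and allow columns to be deleted from $\J'$ by the symmetric rule for $B$.

\begin{proposition}\label{prop}
If some sequence of deletions leaves only the profile $(1,1)$, then the conclusions of Theorem~\ref{thm} hold, without Assumptions~\ref{as:ne} and~\ref{as:pay}.
\end{proposition}

\begin{proof}
We show by induction that the choice probability of each deleted action tends to zero. Suppose this holds for the actions deleted so far, and that row $i$ is deleted next on account of row $k$. Then $\psi_{j,n}\to0$ for $j\notin\J'$, so the two lemmas give
\[
\liminf_n\,(x_{k,n}-x_{i,n})\ge\min_{j\in\J'}A_{k,j}-\max_{j\in\J'}A_{i,j}>0 .
\]
Step 2, with $k$ in place of $1$, yields $\varphi_{i,n}\to0$. Columns are treated symmetrically. After the last deletion we have $\varphi_{1,n}\to1$ and $\psi_{1,n}\to1$, and Step 3 applies.
\end{proof}

For example, the proposition covers
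$A=\left(\begin{smallmatrix}3&2\\1&0\end{smallmatrix}\right)$,
$B=\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$,
where Assumption~\ref{as:pay} fails and Player 2 has no dominant action.

\paragraph{Bernoulli Payoffs.}
The law of the observed payoffs enters the proofs only through \eqref{eq:noise} and its counterpart for Player 2. Suppose that the entries of $A$ and $B$ lie in $[0,1]$ and that the payoffs are Bernoulli, while the players keep the Gaussian algorithm. We may write $a_n=\mathbf 1\{\Phi(\epsilon_n)\le A_{i_n,j_n}\}$, and similarly for $b_n$. Then \eqref{eq:noise} holds for the same reason as before, so Theorem~\ref{thm} and Proposition~\ref{prop} remain true. This proves the convergence that \citet{XCG} observed numerically for the game of Section~\ref{sec:example} with Bernoulli payoffs.

\section{Conclusion}
Under the payoff condition of \citet{XCG}, a player learns that the equilibrium action is best however the opponent's strategy evolves. The strategies can therefore be analyzed one player at a time, and the beliefs follow by averaging. The argument does not reach the Prisoner's Dilemma, where the payoff ranges of the two actions overlap and where their simulations show collusion.

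\appendix
\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
We use two textbook facts \citep[Chapter~12]{W}. First, a martingale bounded in $L^2$ converges almost surely. The second is Kronecker's lemma: if $c_n>0$ is nondecreasing, $c_n\to\infty$ and $\sum_n u_n/c_n$ converges, then $c_n^{-1}\sum_{s\le n}u_s\to0$.

\begin{proof}
Let $\alpha_n=\mathbf 1\{i_n=i\}/(N_{i,n}+1)$, which is $\G_{n-1}$-measurable. Its successive nonzero values are $\frac12,\frac13,\dots$, so $\sum_n\alpha_n^2\le1$ on every path. By \eqref{eq:noise}, $\sum_{s\le n}\alpha_s\xi_s$ is a $(\G_n)$-martingale with
\[
\E\Big[\Big(\sum_{s\le n}\alpha_s\xi_s\Big)^2\Big]=\sum_{s\le n}\E[\alpha_s^2\xi_s^2]\le K\,\E\Big[\sum_{s\le n}\alpha_s^2\Big]\le K .
\]
It therefore converges almost surely. Fix a path on which it converges and $N_{i,n}\to\infty$, and write
\[
x_{i,n}=\frac{x_{i,0}+\sum_{s\le n:\,i_s=i}\mu_{i,s}}{N_{i,n}+1}
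+\frac{\sum_{s\le n:\,i_s=i}\xi_s}{N_{i,n}+1}.
\]
The second term tends to zero by Kronecker's lemma, with $c_n=N_{i,n}+1$ and $u_n=\mathbf 1\{i_n=i\}\xi_n$. The first term is a running average of the sequence formed by $x_{i,0}$ followed by an infinite subsequence of $(\mu_{i,s})$. Its limit points therefore lie between $\liminf_n\mu_{i,n}$ and $\limsup_n\mu_{i,n}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
\begin{proof}
Almost surely $C:=\sup_{k,n}|x_{k,n}|$ is finite. Indeed, $(x_{k,n})_n$ is bounded by Lemma~\ref{lem:avg} if $k$ is played infinitely often, and is eventually constant otherwise.

For each positive integer $L$, the events
\[
E_n(L)=\{Z_{i,n}>L,\ \text{and } Z_{k,n}<0\text{ for all }k\ne i\},\qquad n\ge1,
\]
are independent and have the same positive probability. So almost surely, for all $L$ simultaneously, $E_n(L)$ occurs for infinitely many $n$.

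Fix a path with both properties, and suppose that $N_{i,n}\le m$ for all $n$. Choose a positive integer $L\ge2C\sqrt{m+1}$. Whenever $E_n(L)$ occurs,
\[
\theta_{i,n}>-C+\frac{L}{\sqrt{m+1}}\ge C>\theta_{k,n}\qquad\text{for all }k\ne i,
\]
so action $i$ is played in round $n$. This happens infinitely often, contradicting $N_{i,n}\le m$.
\end{proof}

\end{document}
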